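\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\bd}{\mathbf{d}}
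\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}

\title[Mean field control with entry, exit and matching]{Mean field control with entry, exit and matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A planner controls the drifts of $N$ Brownian particles of finitely many types on the $d$-dimensional torus, and may pay at any time to remove, insert or relocate them, singly or in groups of bounded size. We assume that the running cost is uniformly convex with quadratic growth in the drift, that the costs are Lipschitz in the positions and the empirical measure, and that each move allowed in a group is also allowed alone. The graph of permitted changes of type is either acyclic, or strongly connected with positive net prices. We prove that the value functions converge to that of a mean field control problem with jumps, at the rate $N^{-1/(d+1)}$ if $d\ge3$, and with any exponent below $1/3$ if $d\le2$. An explicit example with removal in pairs shows that $N^{-1/(d+1)}$ cannot be improved in this class. Thus the rate $N^{-1/d}$ of ordinary mean field control fails. We also prove that the limit is the unique continuous viscosity solution of a quasi-variational inequality. For the stopping problem of Cardaliaguet, Jackson and Souganidis, this gives a rate of convergence and removes the Lipschitz restriction from their uniqueness theorem.
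\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A planner steers a large population of diffusing particles and, for a price, may change the population at any time. Particles can be removed, inserted or relocated. The price may depend jointly on several of them, as when a buyer and a seller are matched and leave a market together. Cardaliaguet, Jackson and Souganidis have started a program on mean field limits with a varying population, treating absorption \cite{CJS1} and removal at an additive, monotone price \cite{CJS2}. We prove convergence for a class of control problems which includes entry, exit and matching, and we find its worst-case rate in dimension $d\ge3$. That rate is $N^{-1/(d+1)}$, strictly slower than the rate $N^{-1/d}$ at which empirical measures converge.

\subsection*{Statement of the problem}
The state space is a disjoint union $\cX=\cX_1\sqcup\dots\sqcup\cX_n$, in which each $\cX_j$ is a copy of $\T^d$ or a single point. The index $j$ is the \emph{type}. The one-point components hold the particles which are out of the system. We let $\R^d$ act on $\cX$ by translation, trivially on these components, so that spatial derivatives vanish there. We write $\cP$ for the probability measures on $\cX$, and $m_{\bx}=\frac1N\sum_i\delta_{x^i}$ for $\bx\in\cX^N$.

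Fix a directed graph $\cE\subset\{1,\dots,n\}^2$ and an integer $k\ge1$. A \emph{move} $x\to y$ is a pair of points whose types form an edge of $\cE$. An \emph{operation} is a list of moves
\[
\rho=(x_1\to y_1,\dots,x_j\to y_j),\quad 1\le j\le k,\qquad\text{and we set}\quad \rho^-=\sum_{i=1}^j\delta_{x_i},\quad\rho^+=\sum_{i=1}^j\delta_{y_i}.
\]
The set of operations is denoted by $\cR$. The data are a horizon $T>0$, a running cost, a price and a terminal cost,
\[
L:\cX\times\R^d\times\cP\to\R,\qquad\Psi:\cR\times\cP\to\R,\qquad G:\cP\to\R .
\]

In a \emph{batch}, the planner chooses disjoint ordered groups of at most $k$ particles, possibly none, and applies one operation to each group, sending its members from their current positions to targets of her choice. As in \cite{CJS2}, the whole batch is priced at the empirical measure just before it. A \emph{strategy} from $(t_0,\bx)$ consists of progressively measurable drifts $\alpha^1,\dots,\alpha^N$ and an almost surely finite sequence of batches $\mathcal B_l$, chosen and carried out at stopping times $t_0\le\tau_1\le\tau_2\le\dots\le T$. Several batches may follow one another at the same instant. Between batches
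\[
dX^i_t=\alpha^i_t\,dt+\sqrt2\,dW^i_t ,
\]
where the $W^i$ are independent Brownian motions whose increments after $t_0$ generate the filtration. We require the \emph{activity} and the \emph{energy},
\[
\sA=\frac1N\,\#\{\text{operations}\},\qquad\sK=\frac1N\sum_{i=1}^N\int_{t_0}^T|\alpha^i_t|^2dt ,
\]
to be integrable. The value function is
\begin{equation}\label{VN}
V^N(t_0,\bx)=\inf\E\bigg[\int_{t_0}^T\frac1N\sum_{i=1}^NL(X^i_t,\alpha^i_t,m_{\bX_t})\,dt+\frac1N\sum_l\sum_{\rho\in\mathcal B_l}\Psi(\rho,m_l^-)+G(m_{\bX_T})\bigg],
\end{equation}
where $m_l^-$ is the empirical measure just before $\mathcal B_l$, and $\bX_T$ is taken after all batches.

Here are four examples, with $\dagger$ a one-point component.
\begin{itemize}
\item \emph{Stopping:} $\cX=\T^d\sqcup\{\dagger\}$, $k=1$, and the only moves are $x\to\dagger$.
\item \emph{Entry and exit:} the moves $\dagger\to y$ are allowed as well. The planner may insert and remove particles repeatedly, with at most $N$ present at a time.
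\item \emph{Impulse control:} $\cX=\T^d$, and every move $x\to y$ is allowed.
\item \emph{Matching:} $\cX$ consists of one or two tori and $\dagger$, all moves lead from a torus to $\dagger$, and $k=2$. Removing two particles together may be cheaper than removing them separately.
\end{itemize}

\subsection*{The mean field problem}
A \emph{plan} is a finite non-negative measure $\pi$ on $\cR$. We write $|\pi|$ for its mass and $\pi^\pm=\int\rho^\pm d\pi(\rho)$. It is \emph{feasible} at $m\in\cP$ if $\pi^-\le m$, and then it produces a jump from $m$ to
\[
m^\pi=m-\pi^-+\pi^+,\qquad\text{at the price}\qquad\Psi[\pi,m]=\int_{\cR}\Psi(\rho,m)\,d\pi(\rho).
\]
Finding the cheapest plan for a given jump is a multi-marginal transport problem. A \emph{control} from $(t_0,m_0)$ is a path in $\cP$ which starts at $m_0$, makes finitely many such jumps $\pi_1,\dots,\pi_M$ at times $t_0\le s_1\le\dots\le s_M\le T$, and between jumps is a continuous distributional solution of
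\begin{equation}\label{FP}
\partial_tm-\Delta m+\operatorname{div}(\alpha m)=0,\qquad\iint|\alpha|^2\,dm_t\,dt<\infty .
\end{equation}
With the same conventions as in \eqref{VN}, we set
\[
U(t_0,m_0)=\inf\bigg\{\int_{t_0}^T\!\!\int_{\cX}L(x,\alpha(t,x),m_t)\,dm_t\,dt+\sum_{l=1}^M\Psi[\pi_l,m_l^-]+G(m_T)\bigg\}.
\]
In particular, $G_\Psi:=U(T,\cdot)$ is the best value that can be obtained from $G$ by successive jumps. Let $H(x,p,m)=\sup_a\{-p\cdot a-L(x,a,m)\}$ and
\[
\cF\Phi(t,m)=-\partial_t\Phi+\int_{\cX}\Big[-\Delta_x\frac{\delta\Phi}{\delta m}+H\Big(x,D_x\frac{\delta\Phi}{\delta m},m\Big)\Big]dm .
\]
The equation for $U$ is formally the quasi-variational inequality
\begin{equation}\label{QVI}\tag{QVI}
\max\bigg\{\cF U,\ \sup_{\pi\neq0,\ \pi^-\le m}\frac{U(t,m)-U(t,m^\pi)-\Psi[\pi,m]}{|\pi|}\bigg\}=0\ \ \text{in }[0,T)\times\cP,\qquad U(T,\cdot)=G_\Psi .
\end{equation}

\subsection*{The main results}
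The assumptions (H1)--(H3) are given in Section \ref{sec.prelim}. They say that $L$ is uniformly convex with quadratic growth in the drift, that the data are Lipschitz in the positions and the measure, and that $\cE$ is either acyclic, or strongly connected with a positive net price for each operation. No monotonicity of $\Psi$ is assumed, and no convexity or differentiability in $m$. We write $\bd$ for the bounded Lipschitz distance.

\begin{theorem}\label{thm.lip}
Assume \textup{(H1)--(H3)}. There is a constant $C$ such that, for all $N$, $t\in[0,T]$, $\bx,\by\in\cX^N$ and $m,m'\in\cP$,
\begin{equation}\label{lip}
|V^N(t,\bx)-V^N(t,\by)|\le C\bd(m_{\bx},m_{\by})
\end{equation}
and $|U(t,m)-U(t,m')|\le C\bd(m,m')$. Moreover, $U$ is continuous on $[0,T]\times\cP$.
\end{theorem}

The second result characterizes $U$. The notion of solution, Definition \ref{def.visc}, is that of \cite{CJS2}, with plans in place of removals.

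\begin{theorem}\label{thm.unique}
Assume \textup{(H1)--(H3)}. Then $U$ is a viscosity solution of \eqref{QVI}. If $V^-$ is a continuous subsolution and $V^+$ a continuous supersolution, then $V^-\le U\le V^+$.
\end{theorem}

The last two results are the main ones.

\begin{theorem}\label{thm.rate}
Assume \textup{(H1)--(H3)}. Let $d_*=d$ if $d\ge3$, and let $d_*$ be any real number larger than $2$ if $d\le2$. There is a constant $C$ such that, for all $N$,
\[
\sup_{(t,\bx)\in[0,T]\times\cX^N}\big|V^N(t,\bx)-U(t,m_{\bx})\big|\le CN^{-1/(d_*+1)}.
\]
\end{theorem}

\begin{theorem}\label{thm.sharp}
Let $d\ge1$, $T=1$, $\cX=\T^d\sqcup\{\dagger\}$ and $k=2$, and let the only moves be the removals $x\to\dagger$. There are data satisfying \textup{(H1)--(H3)}, with $L$ and $\Psi$ independent of $m$ and $G$ linear, a point $x_*\in\T^d$ and $c>0$ such that, for all $N$,
\[
V^N\big(0,(x_*,\dots,x_*)\big)-U(0,\delta_{x_*})\ge cN^{-1/(d+1)}.
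\]
\end{theorem}

The rate is therefore optimal in this class when $d\ge3$. When $d=2$ the exponent is optimal up to an arbitrarily small loss, and when $d=1$ a gap remains between $1/3$ and $1/2$. We do not claim optimality within the subclass $k=1$.

The exponent arises in a different way in each of the three proofs. In the example, particles must leave in nearby pairs through a hypersurface. Their density vanishes linearly there, so a box of side $\ell$ at the exit holds about $N\ell^{d+1}$ of them. If $\ell\ll N^{-1/(d+1)}$, most particles find no partner within distance $\ell$.

The same effect makes the upper bound on $V^N$, usually the easy inequality, difficult. Independent copies of a mean field control cannot be used, because partners must be available at the same moment. We add instead a uniformly spread reserve of mass $\eps$, and average $V^N$ over independent samples. The key fact, Lemma \ref{lem.additive}, is that the averaged value of a group of particles is then the sum of their separate values, up to an error $(N\eps)^{-1/d}$ per particle. The reserve itself costs $\eps$.

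For the lower bound on $V^N$, we show that about $\eps^{-d}$ bits describe the whole trajectory of the empirical measure with accuracy $\eps$, uniformly in time and across jumps (Lemma \ref{lem.code}). This is no more than a single measure requires. Conditioning on the description and averaging gives a mean field control, which is feasible because conditioning preserves constraints that hold path by path. The conditioning costs $\eps^{-d}/N$. In both bounds the errors balance at $\eps=N^{-1/(d+1)}$.

\begin{remark}[The stopping problem]
Identify $\cP(\T^d\sqcup\{\dagger\})$ with the sub-probability measures on $\T^d$, and set $L(\dagger,a,m)=|a|^2$. The assumptions of \cite{CJS2} then imply (H1)--(H3). When $\Psi$ is non-increasing in $m$, as it is there, merging simultaneous batches does not increase the cost. The Brownian motions of particles which start at $\dagger$ are independent noise and can be frozen. Thus $V^N$ is the family $(V^{N,K})_K$ of \cite{CJS2}. The notions of solution also agree, so the two limits $U$ coincide by Theorem \ref{thm.unique} and \cite[Theorem 1.2]{CJS2}. Our results remove the Lipschitz restriction from that uniqueness theorem and add a rate to \cite[Theorem 1.3]{CJS2}.
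\end{remark}

\subsection*{Related literature}
For a fixed population, qualitative convergence was proved in \cite{Lacker}, and algebraic rates without convexity in \cite{CDJS,DDJ}. Munoz \cite{Munoz} proved that for Lipschitz costs on the torus the optimal rate is $N^{-1/d}$ when $d\ge3$, as conjectured in \cite{DDJ}. Theorem \ref{thm.sharp} shows that this fails once particles leave in pairs. Slower rates are known for path-dependent problems \cite{LT}, where they reflect the dimension of the path space.

The closest work is \cite{CJS2}, from which we take the pricing of batches and the notion of solution. Its comparison principle covers globally Lipschitz Hamiltonians which need not be convex, whereas ours covers convex Hamiltonians of quadratic growth. Other limit theorems for mean field stopping are in \cite{TTZ,BEH}. Impulse control in mean field games is studied in \cite{Bertucci}, and mean field switching in \cite{CLW}. We know of no earlier limit theorem for controlled diffusions with jointly priced groups. Dynamic matching of immobile points is analyzed in \cite{Kanoria}, and the trade-off between spare units and the distance to the nearest one is familiar from spatial capacity planning \cite{BCL}.

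Several of our tools have precedents. Averages of $V^N$ against product measures appear in \cite{CDJS}, and smoothed particle value functions serve as test functions in \cite{CGKPR}. The relation between the entropy of a discrete variable and the drift created by conditioning on it is due to Yor \cite{Yor}. Splitting a high-dimensional law according to a statistic of small entropy is a theme of the theory of low-complexity Gibbs measures \cite{Austin,Eldan}.

\subsection*{Organization of the paper}
Section \ref{sec.prelim} contains the assumptions, and Section \ref{sec.reg} the proof of \eqref{lip}. We bound $V^N$ from above in Section \ref{sec.upper} and from below in Section \ref{sec.limit}, where Theorems \ref{thm.lip} and \ref{thm.rate} are completed. Theorems \ref{thm.unique} and \ref{thm.sharp} are proved in Sections \ref{sec.visc} and \ref{sec.sharp}. The Appendix gives short proofs of two classical lemmas.

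\section{Notation, preliminaries, and assumptions}\label{sec.prelim}

\subsection*{Notation}
The distance $|x-y|$ on $\cX$ is the geodesic distance if $x$ and $y$ have the same type, and $\sqrt d$ otherwise. For a signed measure $\nu$, we write $|\nu|$ for its total variation norm, $\langle\phi,\nu\rangle=\int\phi\,d\nu$, and
\[
\|\nu\|=\sup\big\{\langle\phi,\nu\rangle:\|\phi\|_\infty+\|D\phi\|_\infty\le1\big\},\qquad\bd(m,m')=\|m-m'\|.
\]
On $\cP$, the distance $\bd$ is equivalent to the $1$-Wasserstein distance $\bd_1$. We let $\lambda\in\cP$ be uniform on each $\cX_j$, with $\lambda(\cX_j)=1/n$. For $j\ge0$, $\cQ_j$ is the partition of $\cX$ into dyadic cubes of side $2^{-j}$ and one-point components. Convolution with a kernel on $\R^d$ refers to the action of $\R^d$ on $\cX$.

The constants $C,c>0$ depend only on the data and on $d_*$. Throughout,
\begin{equation}\label{eps}
\eps=N^{-1/(d_*+1)},\qquad\text{so that}\qquad N\eps=\eps^{-d_*}.
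\end{equation}
By Lemma \ref{lem.sample},
\begin{equation}\label{empirical}
\E\,\bd(m_{\bxi},m)\le CN^{-1/d_*}\le C\eps\qquad\text{if $\bxi$ has law $m^{\otimes N}$}.
\end{equation}

\subsection*{Standing assumptions}
\begin{itemize}
\item[(H1)] $L$ is $C^2$ in $a$, with $C^{-1}I\le D^2_{aa}L\le CI$, and for $x,y$ of the same type
\[
|L(x,a,m)-L(y,a,m')|\le C(1+|a|)\big(|x-y|+\bd(m,m')\big).
\]
\item[(H2)] $G$ is Lipschitz, and $\Psi$ is Lipschitz on each of the finitely many components of $\cR\times\cP$.
\item[(H3)] Either $\cE$ has no directed cycles (in particular no loops), or $\cE$ is strongly connected and there are $c_0>0$ and $\Lambda:\cX\to\R$, constant on each $\cX_j$, such that
\begin{equation}\label{net}
\Psi(\rho,m)\ge c_0+\langle\Lambda,\rho^--\rho^+\rangle\qquad\text{for all }\rho\in\cR,\ m\in\cP.
\end{equation}
\end{itemize}
For entry and exit, \eqref{net} says that the lowest entry price and the lowest exit price have a positive sum. If $\cE$ is acyclic, \eqref{net} holds automatically, with $\Lambda$ a large multiple of a function which increases strictly along edges. Note also that, by the definition of $\cR$, each move of an operation can be made alone at a bounded price.

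From (H1) we get $c|a|^2-C\le L\le C(1+|a|^2)$ and $|D_aL|\le C(1+|a|)$. Types change only in batches, so the terms in \eqref{net} which involve $\Lambda$ telescope along a trajectory. Hence the realized cost of a strategy is at least $c(\sA+\sK)-C$, and the cost incurred from any moment on is at least $-C$. Doing nothing costs at most $C$. The same remarks apply to mean field controls. Therefore $V^N$ and $U$ are uniformly bounded, and strategies and controls of bounded cost satisfy
\begin{equation}\label{apriori}
\E[\sA+\sK]\le C,\qquad\sum_l|\pi_l|+\iint|\alpha|^2\,dm_t\,dt\le C .
\end{equation}
In particular, we may assume in Sections \ref{sec.upper}--\ref{sec.visc} that $N$ is large.

\section{The regularity of $V^N$}\label{sec.reg}

A strategy is specified by its drifts, batch times, groups and targets, viewed as functions of the Brownian paths. The same specification can be used from any initial configuration with the same types.

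\begin{lemma}\label{lem.imitate}
Consider a strategy from $(t_0,\bx)$ of expected cost at most $V^N(t_0,\bx)+C_0/N$. Let $\by\in\cX^N$ and $\sD=\frac1N\sum_i|x^i-y^i|$. There is a strategy from $(t_0,\by)$, called its imitation, with the following properties, in which $C$ also depends on $C_0$.
\begin{enumerate}
\item[(i)] Its expected cost exceeds that of the original by at most $C\sD$.
\item[(ii)] It begins with $n$ preliminary batches at $t_0$, during which its empirical measure stays within $C\sD$ of $m_{\bx}$. These are empty if $\bx$ and $\by$ have the same types. Afterwards the two strategies have the same batch times, and their empirical measures stay within $C\sD$ of each other.
\item[(iii)] Its activity is at most $k\sA+n$ and its energy at most $\sK$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma^i$ be the time of the first move of particle $i$, or $T$ if there is none. Replace $\alpha^i$ by $0$ on $[t_0,\sigma^i]$ and keep the rest of the specification. This affects only the position of particle $i$, and only until its first move. The empirical measure changes by at most $C/N$, and at most one operation has a different source. So the expected cost increases by at most
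\[
\frac1N\,\E\Big[C(1+\sA+\sK)-c\int_{t_0}^{\sigma^i}|\alpha^i_t|^2dt\Big].
\]
The increase is at least $-C_0/N$. With \eqref{apriori}, this gives
\begin{equation}\label{oneparticle}
\E\int_{t_0}^{\sigma^i}|\alpha^i_t|^2dt\le C\qquad\text{for every }i .
\end{equation}

Let $I$ be the set of labels for which $x^i$ and $y^i$ have different types, so that $\#I\le N\sD$. If $\cE$ is strongly connected, we use the preliminary batches to bring each particle $i\in I$ from $y^i$ to $x^i$ by single moves. This costs at most $C\sD$, and we continue with $I=\emptyset$. Otherwise $\cE$ is acyclic, and we leave the preliminary batches empty.

The particles in $I$ now receive no drift and are never moved. The others follow the original specification, except that an operation which involves a label in $I$ is replaced by single moves of its remaining members. In the acyclic case each particle moves at most $n$ times, so at most $n\,\#I$ operations are replaced. These operations and the running costs of the particles in $I$ add at most $C\sD$ to the cost.

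The two copies of particle $i$ stay within $|x^i-y^i|$ of each other, and for $i\notin I$ they coincide after the first move. This gives (ii), and (iii) is clear. The other prices and the terminal cost change by at most $C\sD(1+\sA)$ in total. The other running costs change by at most
\[
\frac CN\sum_{i\notin I}\int_{t_0}^T(1+|\alpha^i_t|)\big(\sD+|x^i-y^i|1_{t<\sigma^i}\big)\,dt .
\]
Taking expectations and using \eqref{apriori} and \eqref{oneparticle} proves (i).
\end{proof}

Since $V^N$ is symmetric, and the minimum of $\sD$ over relabelings is $\bd_1(m_{\bx},m_{\by})$, the lemma proves \eqref{lip}.

We need only the elementary half of dynamic programming. If a batch $\mathcal B$ takes $\bx$ to $\bx'$, then by concatenation
\begin{equation}\label{dp.jump}
V^N(t,\bx)\le V^N(t,\bx')+\frac1N\sum_{\rho\in\mathcal B}\Psi(\rho,m_{\bx}).
\end{equation}
If $\bX$ starts from $(s,\bx)$ and evolves on $[s,t]$ with square-integrable drifts and no batches, then
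\begin{equation}\label{dp.flow}
V^N(s,\bx)\le\E\Big[\int_s^t\frac1N\sum_iL(X^i_r,\alpha^i_r,m_{\bX_r})\,dr+V^N(t,\bX_t)\Big].
\end{equation}
To see this, divide $\cX^N$ into finitely many small cells and choose a nearly optimal strategy at time $t$ from one point of each. At time $t$, imitate the strategy of the cell containing $\bX_t$. Lemma \ref{lem.imitate} and \eqref{lip} show that the error can be made arbitrarily small.

We next make the batch times deterministic. Set $h=N^{-10}$ and, for a strategy satisfying \eqref{apriori},
\begin{equation}\label{omega}
\omega=\sqrt2\max_i\sup_{|t-s|\le h}|W^i_t-W^i_s|+(N^3h\sK)^{1/2},\qquad\text{so that}\qquad\E\,\omega^2\le CN\sqrt h+CN^3h\le CN^{-4}.
\end{equation}
The second term of $\omega$ bounds the integral of any $|\alpha^i|$ over any set of times of measure at most $N^2h$.

\begin{lemma}\label{lem.grid}
Let $\bx\in\cX^N$ and $t_0\le t_1\le\min(t_0+h,T)$. There is a strategy from $(t_0,\bx)$ of expected cost at most $V^N(t_0,\bx)+C/N$, with $\sA\le N$, whose batch times $t_1=s_1\le\dots\le s_M=T$ are deterministic and satisfy $s_{l+1}-s_l\le h$ and $M\le CN^{12}$.
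\end{lemma}

\begin{proof}
Take a $1/N$-optimal strategy and delete its empty batches. Stop all action, including the drifts, just before the first batch which would make $\sA$ exceed $N$. This happens with probability at most $C/N$. When it does, the new remaining cost is at most $C$ and the old one is at least $-C$. So the expected cost increases by at most $C/N$, and at most $N^2$ batches remain.

Choose a grid of $[t_1,T]$ with mesh at most $h$ and at most $C/h$ points. Postpone each batch from $\tau_l$ to the first grid point $\hat\tau_l\ge\tau_l$, keeping the order, groups and targets. Set the drifts to zero on $\bigcup_l[\tau_l,\hat\tau_l]$, a set of measure at most $N^2h$, and keep them elsewhere. A move places a particle at its prescribed target, so errors in position do not accumulate. Hence the two copies of a particle have the same type and are within $2\omega$ of each other before corresponding batches, at the end, and at all times outside this set. The cost increases by at most $CN\omega+C\omega\sK^{1/2}+CN^2h$, whose mean is at most $C/N$. Finally, list each grid point $N^2$ times and fill the unused places with empty batches.
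\end{proof}

\section{The upper bound on $V^N$}\label{sec.upper}

Define
\[
\overline V(t,m)=\int_{\cX^N}V^N(t,\bx)\,dm^{\otimes N}(\bx).
\]
We want $\overline V$ to satisfy the mean field version of \eqref{dp.jump}. The error must be proportional to $|\pi|$, because a control may make arbitrarily many small jumps.

\begin{lemma}\label{lem.additive}
Let $q\ge N/2$, let $F:\cX^q\to\R$ be symmetric and $1$-Lipschitz in each variable, and let $m\in\cP$ satisfy $m\ge\eps\lambda$. Then $f(x,y)=\int F(x,y,\cdot)\,dm^{\otimes(q-2)}$ satisfies
\[
|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le C\eps\qquad\text{for all }x,x',y,y'\in\cX.
\]
\end{lemma}

\begin{proof}
Extend $f$ bilinearly to pairs of signed measures. For $j\ge0$, let $\nu^x_j$ be $\lambda$ conditioned on the cell of $\cQ_j$ containing $x$, and let $\nu^x_{-1}=\lambda$. Set $\sigma^x_j=\nu^x_j-\nu^x_{j-1}$ and $\eta^x_j=\delta_x-\nu^x_j$. The expression to be estimated is an alternating sum of four terms of the form $f(\eta^x_{-1},\eta^y_{-1})$. Since $\eta^x_{j-1}=\sigma^x_j+\eta^x_j$,
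\begin{equation}\label{telescope}
f(\eta^x_{-1},\eta^y_{-1})=f(\eta^x_J,\eta^y_J)+\sum_{j=0}^J\big[f(\eta^x_{j-1},\sigma^y_j)+f(\sigma^x_j,\eta^y_j)\big].
\end{equation}
We take for $J$ the largest integer with $2^J\eps\le1$. The first term on the right is then $O(\eps)$, by the Lipschitz property.

The function $g=\int F(z,\cdot)\,d\eta^x_{j-1}(z)$ of $q-1$ variables is symmetric, and $|g|\le C2^{-j}$. Since $m\ge\eps\lambda$, the density $\varphi=d\sigma^y_j/dm$ exists and $|\varphi|\le C2^{jd}/\eps$. Also $\int\varphi\,dm=0$ and $\int|\varphi|\,dm\le2$, so $\int\varphi^2dm\le C2^{jd}/\eps$. If $\bxi$ has law $m^{\otimes(q-1)}$, symmetry and the Cauchy--Schwarz inequality give
\[
|f(\eta^x_{j-1},\sigma^y_j)|=\big|\E[g(\bxi)\varphi(\xi^1)]\big|=\bigg|\E\Big[g(\bxi)\frac1{q-1}\sum_{i=1}^{q-1}\varphi(\xi^i)\Big]\bigg|\le C2^{-j}\Big(\frac{2^{jd_*}}{N\eps}\Big)^{1/2}.
\]
By \eqref{eps}, the right side equals $C\eps(2^j\eps)^{d_*/2-1}$. The same bound holds for $f(\sigma^x_j,\eta^y_j)$, with the roles of the two variables exchanged. As $d_*>2$, the sum in \eqref{telescope} is $O(\eps)$.
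\end{proof}

\begin{proposition}\label{prop.jump}
If $m\in\cP$ and $\pi^-+\eps\lambda\le m$, then
\[
\overline V(t,m)\le\overline V(t,m^\pi)+\Psi[\pi,m]+C\eps|\pi| .
\]
\end{proposition}

\begin{proof}
We omit $t$ from the notation.

\emph{Case 1: $|\pi|\le\eps$.} For $r\in[0,1]$, the measure $m_r=m+r(\pi^+-\pi^-)$ satisfies $m_r\ge\eps\lambda$ and $\bd(m_r,m)\le C\eps$. With $u_r(x)=N\int V^N(x,\cdot)\,dm_r^{\otimes(N-1)}$, we have
\begin{equation}\label{derivative}
\overline V(m)-\overline V(m^\pi)=\int_0^1\!\!\int_{\cR}\langle u_r,\rho^--\rho^+\rangle\,d\pi(\rho)\,dr .
\end{equation}
Fix $r$ and $\rho=(x_1\to y_1,\dots,x_j\to y_j)$, and let
\[
f(z_1,\dots,z_j)=N\int V^N(z_1,\dots,z_j,\cdot)\,dm_r^{\otimes(N-j)}.
\]
Consider the increment $f(\dots,x_i,\dots)-f(\dots,y_i,\dots)$ in the $i$-th variable as a function of the other $j-1$ variables. By \eqref{lip} and Lemma \ref{lem.additive} with $q=N-j+2$, changing one of them changes the increment by at most $C\eps$. Its mean under $m_r^{\otimes(j-1)}$ is $u_r(x_i)-u_r(y_i)$, so it is everywhere within $C\eps$ of that number. Changing the variables from $x_i$ to $y_i$ one at a time, we obtain
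\[
\langle u_r,\rho^--\rho^+\rangle\le f(x_1,\dots,x_j)-f(y_1,\dots,y_j)+C\eps\le\Psi(\rho,m)+C\eps .
\]
The last step uses \eqref{dp.jump} for the batch $\{\rho\}$, and then (H2) and \eqref{empirical} to replace the empirical measure by $m$. Inserting this in \eqref{derivative} proves the claim.

\emph{Case 2: $|\pi|>\eps$.} Let $a=|\pi^-|=|\pi^+|\le k|\pi|$. Select each label independently with probability $a$. For a selected label draw $\xi^i$ from $\pi^-/a$ and $\zeta^i$ from $\pi^+/a$. For any other label draw $\xi^i=\zeta^i$ from $(m-\pi^-)/(1-a)$. Then $\bxi$ has law $m^{\otimes N}$ and $\bm\zeta$ has law $(m^\pi)^{\otimes N}$. Independently, draw $R=\lfloor N|\pi|\rfloor$ independent operations $\rho_1,\dots,\rho_R$ from $\pi/|\pi|$. Put
\[
\Theta=\Big\|\sum_{i\text{ selected}}\delta_{\xi^i}-\sum_{r\le R}\rho_r^-\Big\|+\Big\|\sum_{i\text{ selected}}\delta_{\zeta^i}-\sum_{r\le R}\rho_r^+\Big\|+2k .
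\]
Each of the four sums has mean within $k$ of $N\pi^-$ or $N\pi^+$. By Lemma \ref{lem.sample} and \eqref{eps},
\[
\E\,\Theta\le C(N|\pi|)^{1-1/d_*}\le CN\eps|\pi| .
\]

Assign $\rho_1,\rho_2,\dots$ to disjoint groups of selected labels for as long as enough labels remain, and discard the rest. The number of discarded moves plus the number of unused selected labels is at most $\Theta$. Let $\bz$ and $\bz'$ be the configurations in which the assigned labels sit at the sources and at the targets of their moves, respectively, and every other label $i$ sits at $\xi^i$. Then
\[
\bd(m_{\bz},m_{\bxi})+\bd(m_{\bz'},m_{\bm\zeta})\le C\Theta/N,
\]
and a single batch takes $\bz$ to $\bz'$. From \eqref{lip}, \eqref{dp.jump} and (H2),
\[
V^N(\bxi)\le V^N(\bm\zeta)+\frac1N\sum_{r\le R}\Psi(\rho_r,m)+C|\pi|\,\bd(m_{\bxi},m)+\frac{C\Theta}N .
\]
We conclude by taking expectations, using \eqref{empirical} and $1/N\le\eps|\pi|$.
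\end{proof}

To provide the reserve $\eps\lambda$, fix a smooth probability density $\gamma$ on $\R^d$ supported in the ball of radius $\eps$, and set
\[
\cT m=(1-\eps)\,\gamma*m+\eps\lambda,\qquad\text{so that}\qquad\bd(\cT m,m)\le C\eps .
\]

\begin{lemma}\label{lem.smooth}
\textup{(i)} If $\pi$ is feasible at $m$, there is a plan $\tilde\pi$ with $|\tilde\pi|\le|\pi|$ and
\[
\tilde\pi^-+\eps\lambda\le\cT m,\qquad(\cT m)^{\tilde\pi}=\cT(m^\pi),\qquad\Psi[\tilde\pi,\cT m]\le\Psi[\pi,m]+C\eps|\pi| .
\]
\textup{(ii)} If $(m,\alpha)$ solves \eqref{FP}, then so does $(\cT m,\tilde\alpha)$, for a drift $\tilde\alpha$ which lies in $L^2_tC^j_x$ for every $j$. For almost every $t$, we have $\int|\tilde\alpha|\,d\cT m_t\le\int|\alpha|\,dm_t$ and
\[
\int L(x,\tilde\alpha,\cT m_t)\,d\cT m_t\le\int\big[L(x,\alpha,m_t)+C\eps(1+|\alpha|)\big]dm_t .
\]
\end{lemma}

\begin{proof}
For (i), translate all sources and targets of an operation by the same vector $z$, average the translated plans against $\gamma(z)\,dz$, and multiply by $1-\eps$. Then $\tilde\pi^\pm=(1-\eps)\gamma*\pi^\pm$, and the bound on the price follows from (H2).

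For (ii), define $\tilde\alpha$ by $\tilde\alpha\,\cT m_t=(1-\eps)\gamma*(\alpha m_t)$. Since $\cT m_t\ge\eps\lambda$, the $C^j$ norm of $\tilde\alpha(t,\cdot)$ is at most $C_{N,j}\int|\alpha|\,dm_t$. The value $\tilde\alpha(t,x)$ is an average of $0$ and of values $\alpha(t,y)$ with $|x-y|\le\eps$. Jensen's inequality gives the bound on $|\tilde\alpha|$, and bounds the running cost by
\[
(1-\eps)\iint L(y+z,\alpha(t,y),\cT m_t)\,\gamma(z)\,dz\,dm_t(y)+C\eps .
\]
It remains to use (H1) and $L\ge-C$.
\end{proof}

\begin{proposition}\label{prop.upper}
The function $\widehat V(t,m)=\overline V(t,\cT m)$ has the following properties.
\begin{enumerate}
\item[(a)] $|\widehat V(t,m)-V^N(t,\bx)|\le C(\bd(m,m_{\bx})+\eps)$.
\item[(b)] $\widehat V(t,m)\le\widehat V(t,m^\pi)+\Psi[\pi,m]+C\eps|\pi|$ whenever $\pi$ is feasible at $m$.
\item[(c)] If $(m,\alpha)$ solves \eqref{FP} on $[s,t]$, then
\[
\widehat V(s,m_s)\le\widehat V(t,m_t)+\int_s^t\!\!\int\big[L(x,\alpha,m_r)+C\eps(1+|\alpha|)\big]dm_r\,dr .
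\]
\item[(d)] $\widehat V\le U+C\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from \eqref{lip} and \eqref{empirical}, and (b) from Proposition \ref{prop.jump} and Lemma \ref{lem.smooth}(i).

For (c), let $N$ independent particles start at time $s$ with law $\cT m_s$ and follow the feedback $\tilde\alpha$ of Lemma \ref{lem.smooth}(ii). By the regularity of $\tilde\alpha$, the stochastic equation has a strong solution and its Fokker--Planck equation has a unique one. So $\bX_r$ has law $(\cT m_r)^{\otimes N}$. We integrate \eqref{dp.flow} over the initial positions. Since $\E[\bd(m_{\bX_r},\cT m_r)\,|\,X^i_r]\le C\eps$ by \eqref{empirical}, (H1) and Lemma \ref{lem.smooth}(ii) give (c).

For (d), add up (b) and (c) along an $\eps$-optimal control. Then use \eqref{apriori} and the bound $\widehat V(T,\cdot)\le G+C\eps$, which follows from $V^N(T,\bx)\le G(m_{\bx})$.
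\end{proof}

\section{The mean field limit}\label{sec.limit}

We write $\Ent(S)=-\sum_s\PP(S=s)\log\PP(S=s)$ for a random variable $S$ with finitely many values. We use the standard fact that $\Ent(S)$ is at most the mean length of any prefix-free binary encoding of $S$.

\begin{lemma}\label{lem.code}
For the strategy of Lemma \ref{lem.grid}, there is a function $S$ of the Brownian paths, with finitely many values, one of which is denoted by $*$, such that
\[
\Ent(S)\le CN\eps,\qquad\PP(S=*)\le CN^{-2},
\]
and the following holds. For any two outcomes with the same value $S\neq*$, the empirical measures are within $C\eps$ of each other at all times, including just before and just after each batch.
\end{lemma}

\begin{proof}
Let $\mu_1,\dots,\mu_{2M}$ be the empirical measures just before and just after the batches, listed in order, and let $r_1\le\dots\le r_{2M}$ be their times. We treat each dyadic range of frequencies separately.

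\emph{Step 1: frequency blocks.} Let $\chi$ be smooth and even on $\R^d$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. Let $\Pi_j$ be convolution with the kernel whose Fourier transform is $\chi(2^{-j}\cdot)$. Set $B_0=\Pi_0$ and $B_j=\Pi_j-\Pi_{j-1}$. Then $\|m-\Pi_jm\|\le C2^{-j}$ for $m\in\cP$, the range $Y_j$ of $B_j$ has dimension at most $C2^{jd}$, and $B_0$ retains only the masses of the types.

For $j\ge1$, the kernel $K$ of $e^{t\Delta}B_j$ has mean zero and Fourier support in $\{2^{j-2}\le|\cdot|\le2^j\}$. By scaling, $\int|\partial^\beta K(z)|(1+2^j|z|)\,dz\le C2^{j|\beta|}e^{-c4^jt}$ for $|\beta|\le3$. Hence
\begin{equation}\label{blocks}
\|\partial^\beta e^{t\Delta}B_j\nu\|\le C2^{j(|\beta|-1)}e^{-c4^jt}|\nu|,\qquad\|De^{t\Delta}B_j\phi\|_\infty\le Ce^{-c4^jt}\|D\phi\|_\infty .
\end{equation}
Let $J$ be the largest integer with $2^J\eps\le1$, fix $\kappa\in(1,d_*/2)$, and for $0\le j\le J$ set
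\[
q_j=(2^j\eps)^{-\kappa}\ge1,\qquad\eps_j=2^{-j}/q_j=\eps(2^j\eps)^{\kappa-1}.
\]
Note that $\sum_{j\le J}\eps_j\le C\eps$.

\emph{Step 2: the motion of one block.} Fix $j\le J$. By It\^o's formula,
\[
B_j\mu_l=a_l+y(r_l)+Z_l .
\]
Here $a_l$ is the value, at the corresponding moment, of the path which starts from $B_jm_{\bx}$, has the same jumps as $B_jm_{\bX_t}$, and solves the heat equation between batches. With $E_r=\frac1N\sum_i\alpha^i_r\delta_{X^i_r}$, extended by zero outside $[t_0,T]$, the other terms are given by
\[
y(t)=-\int_{-\infty}^te^{(t-r)\Delta}B_j\operatorname{div}E_r\,dr,\qquad\langle\phi,Z_l\rangle=\frac{\sqrt2}N\sum_i\int_{t_0}^{r_l}De^{(r_l-r)\Delta}B_j\phi(X^i_r)\cdot dW^i_r .
\]
For $j=0$ we have $y=Z_l=0$, and the estimates below are immediate. Let $j\ge1$.

By \eqref{blocks}, a source $\nu$ contributes at most $\|B_j\nu\|+\int_0^\infty\|\Delta e^{t\Delta}B_j\nu\|\,dt\le C2^{-j}|\nu|$ to the variation of the first path. The initial datum and the jumps have total variation at most $1+2k\sA$, so
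\begin{equation}\label{var1}
\sum_l\|a_{l+1}-a_l\|\le C2^{-j}(1+\sA).
\end{equation}

Next, $\int|E_r|^2dr\le\sK$, so \eqref{blocks} and Young's inequality give $4^j\|y\|_{L^2}+\|y'\|_{L^2}\le C\sK^{1/2}$. For $s<t$,
\[
\|y(t)-y(s)\|^2\le C\int_s^t\big(4^j\|y\|^2+4^{-j}\|y'\|^2\big)\,dr .
\]
If $t-s\le4^{-j}$, this is the Cauchy--Schwarz inequality. Otherwise, compare each of $y(s)$ and $y(t)$ with the average of $y$ over the adjacent subinterval of length $4^{-j}$. Thus, for any non-overlapping intervals $[s_i',t_i']$,
\begin{equation}\label{var2}
\sum_i\|y(t_i')-y(s_i')\|^2\le C4^{-j}\sK .
\end{equation}

Finally, if $\|D\phi\|_\infty\le1$, the stochastic integral $\langle\phi,Z_l\rangle$ has quadratic variation at most $C4^{-j}/N$. Among the test functions defining $\|\cdot\|$, choose a maximal subset which is $1/2$-separated in the dual norm of $Y_j$. It has at most $5^{\dim Y_j}$ elements, and determines the norm on $Y_j$ up to a factor $2$. The exponential martingale inequality then gives
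\[
\PP(\|Z_l\|>\eps_j)\le\exp\big(C2^{jd}-cN/q_j^2\big)\le e^{-c/\eps},
\]
because $N/q_j^2\ge N(2^j\eps)^{d_*}=2^{jd_*}/\eps$ and $N$ is large.

\emph{Step 3: the description.} Set $S=*$ if $\omega>\eps$, or if $\|Z_l\|>\eps_j$ for some $j\le J$ and $l\le2M$. By \eqref{omega} and $M\le CN^{12}$, this has probability at most $CN^{-2}$.

Otherwise proceed as follows for each $j\le J$. Mark the index $1$. Going through the indices in order, mark $l$ if $\|B_j\mu_l-B_j\mu_{l'}\|>4\eps_j$, where $l'$ is the last marked index. Between consecutive marks, one of $a$ and $y$ moves by more than $\eps_j$. By \eqref{var1} and \eqref{var2}, the number of marks is at most $Cq_j^2(1+\sA+\sK)$.

The measures $B_j\mu_l$ lie in the ball of radius $C2^{-j}$ of $Y_j$. Fix an $\eps_j$-net of this ball with at most $(1+Cq_j)^{\dim Y_j}$ points. At each mark, record $l$ and a point of the net nearest to $B_j\mu_l$. Let $S$ be the list of these records for $j=0,\dots,J$. Write each record with a number of bits depending only on $j$, followed by one bit saying whether another record follows for the same $j$. One initial bit indicates whether $S=*$. The encoding is prefix-free, so \eqref{apriori} gives
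\begin{align*}
\Ent(S)&\le C\sum_{j\le J}q_j^2\big(\log N+2^{jd_*}\log(2q_j)\big)\\
&\le C\eps^{-2\kappa}\log N+C\eps^{-d_*}\sum_{j\le J}(2^j\eps)^{d_*-2\kappa}\log(2q_j)\le C\eps^{-d_*}=CN\eps .
\end{align*}

A value $S\neq*$ determines each $B_j\mu_l$ up to $5\eps_j$, and hence each $\mu_l$ up to $5\sum_j\eps_j+C2^{-J}\le C\eps$. At any other time the next batch is at most $h$ away, so the empirical measure is within $\omega\le\eps$ of the corresponding $\mu_l$.
\end{proof}

\begin{proposition}\label{prop.lower}
For all $t_0\in[0,T]$, $\bx\in\cX^N$ and $m\in\cP$,
\[
U(t_0,m)\le V^N(t_0,\bx)+C\delta,\qquad\text{where }\delta=\bd(m,m_{\bx})+\eps .
\]
\end{proposition}

\begin{proof}
Take the strategy of Lemma \ref{lem.grid}, with activity $\sA$, and the variable $S$ of Lemma \ref{lem.code}. Using an optimal coupling, write $m=\frac1N\sum_im^i$ with $m^i\in\cP$ and $\frac1N\sum_i\int|x^i-y|\,dm^i(y)=\bd_1(m_{\bx},m)$. Draw $\xi^i$ from $m^i$, independently of each other and of the Brownian motions, and add $\bxi$ to the filtration at time $t_0$. Then $\E\,m_{\bxi}=m$, and $\sD=\frac1N\sum_i|x^i-\xi^i|$ satisfies $\|\sD\|_{L^2}\le\bd_1(m_{\bx},m)+CN^{-1/2}\le C\delta$.

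Run the imitation of the strategy from $\bxi$. By Lemma \ref{lem.imitate}, it has deterministic batch times and expected cost at most $V^N(t_0,\bx)+C\delta$. From now on $X^i$, $\alpha^i$ and $\mu_t$ denote its positions, drifts and empirical measure. Let $\pi_l=\frac1N\sum_{\rho\in\mathcal B_l}\delta_\rho$ be the plan of its $l$-th batch, and $\mu_l^-$ the empirical measure just before it.

\emph{Step 1: one control for each value of $S$.} Let $\E^s=\E[\,\cdot\,|\,S=s]$, and let $b^s=(b^{s,i})_{i\le N}$ be given by Lemma \ref{lem.condition}. Set
\[
m^s_t=\E^s\mu_t,\qquad\pi^s_l=\E^s\pi_l .
\]
Since $S$ is independent of $\bxi$, the path $m^s$ starts from $m$. The condition $\pi_l^-\le\mu_l^-$ and the rule for jumps are linear, so they pass to the conditional means. By It\^o's formula and Lemma \ref{lem.condition}, between batches and for smooth $\phi$,
\[
\frac d{dt}\langle\phi,m^s_t\rangle=\langle\Delta\phi,m^s_t\rangle+\frac1N\sum_i\E^s\big[D\phi(X^i_t)\cdot(\alpha^i_t+\sqrt2\,b^{s,i}_t)\big].
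\]
Thus $m^s$ solves \eqref{FP}. Its drift at $(t,x)$ is the conditional mean of $\alpha^i_t+\sqrt2\,b^{s,i}_t$ given $S=s$ and $X^i_t=x$, with $i$ chosen uniformly. We have obtained a control from $(t_0,m)$. Denote its cost by $\mathcal J(s)$.

\emph{Step 2: the cost.} Let $e$ be the largest value of $\bd(\mu_t,m^S_t)$, including the values just before and after batches. It is bounded by $2$. On $\{S\neq*\}$, Lemmas \ref{lem.imitate}(ii) and \ref{lem.code} give $e\le C(\eps+\sD+\E\sD)$. Since $\sD$ is independent of $\sA$, and since $\sA\le N$ and $\PP(S=*)\le CN^{-2}$,
\[
\|e\|_{L^2}+\E[e(k\sA+n)]\le C\delta .
\]
Moreover $\frac1N\E\int|b^S_t|^2dt\le\frac2N\Ent(S)\le C\eps$. We apply Jensen's inequality to the drift of $m^s$, and then replace $m^S$ by $\mu$ in the measure arguments of $L$, $\Psi$ and $G$. By (H1), (H2), Lemma \ref{lem.imitate}(iii) and the last two bounds,
\[
\E\mathcal J(S)\le\E\bigg[\int_{t_0}^T\frac1N\sum_iL\big(X^i_t,\alpha^i_t+\sqrt2\,b^{S,i}_t,\mu_t\big)dt+\sum_l\Psi[\pi_l,\mu_l^-]+G(\mu_T)\bigg]+C\delta .
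\]
Now $L(x,a+v,\mu)\le L(x,a,\mu)+D_aL(x,a,\mu)\cdot v+C|v|^2$. The processes $D_aL(X^i_t,\alpha^i_t,\mu_t)$ are progressively measurable and square-integrable, so the linear term has mean zero by Lemma \ref{lem.condition}. The quadratic term contributes at most $C\eps$. What remains is the expected cost of the imitation. Hence $U(t_0,m)\le\E\mathcal J(S)\le V^N(t_0,\bx)+C\delta$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm.lip} and \ref{thm.rate}]
Propositions \ref{prop.upper}(a),(d) and \ref{prop.lower} give
\begin{equation}\label{twosided}
|V^N(t,\bx)-U(t,m)|\le C\big(\bd(m_{\bx},m)+\eps\big),
\end{equation}
which contains Theorem \ref{thm.rate}. By \eqref{empirical}, every $m$ is within $C\eps$ of some $m_{\bx}$. Therefore $|U(t,m)-U(t,m')|\le C(\bd(m,m')+\eps)$, and letting $N\to\infty$ shows that $U$ is Lipschitz in $m$.

It remains to prove continuity in time. We claim that
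\begin{equation}\label{time}
\|U(t_0,\cdot)-U(t_1,\cdot)\|_\infty\le C\eps\qquad\text{if }0\le t_1-t_0\le N^{-10}.
\end{equation}
By Duhamel's formula, a solution of \eqref{FP} with bounded energy moves by at most $C\sqrt{t_1-t_0}\le C\eps$ during $[t_0,t_1]$. Following the heat flow thus gives $U(t_0,\cdot)\le U(t_1,\cdot)+C\eps$. Conversely, run the proof of Proposition \ref{prop.lower} with $m=m_{\bx}$ and $s_1=t_1$. One of the resulting controls costs at most $V^N(t_0,\bx)+C\eps$, and it does not jump before $t_1$. It has bounded energy by \eqref{apriori}, and $L\ge-C$, so $U(t_1,m_{\bx})\le V^N(t_0,\bx)+C\eps$. With \eqref{twosided} and the Lipschitz bound, this proves \eqref{time}.
\end{proof}

\section{Viscosity solutions}\label{sec.visc}

Following \cite[Section 5]{CJS2}, we call $\Phi:[0,T]\times\cP\to\R$ a \emph{test function} if $\partial_t\Phi$ and the linear derivative $\frac{\delta\Phi}{\delta m}$ are continuous, and the first two $x$-derivatives of $\frac{\delta\Phi}{\delta m}$ are bounded and Lipschitz in $(m,x)$, uniformly in $t$. Then $\cF\Phi$ is continuous. We call $\Phi$ \emph{strict} at a point if there is $c>0$ such that
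\[
\Phi(t,m)\le\Phi(t,m^\pi)+\Psi[\pi,m]-c|\pi|
\]
for all $(t,m)$ near that point and all $\pi$ feasible at $m$.

\begin{definition}\label{def.visc}
Let $V:[0,T]\times\cP\to\R$ be continuous.

(i) $V$ is a \emph{subsolution} if $V(T,\cdot)\le G_\Psi$, if
\begin{equation}\label{obstacle}
V(t,m)\le V(t,m^\pi)+\Psi[\pi,m]\qquad\text{for all $\pi$ feasible at $m$}
\end{equation}
holds at every $(t,m)$, and if $\cF\Phi\le0$ at each maximum point of $V-\Phi$ with $t<T$, for every test function $\Phi$.

(ii) $V$ is a \emph{supersolution} if $V(T,\cdot)\ge G_\Psi$ and if, for every test function $\Phi$, we have $\cF\Phi\ge0$ at each minimum point of $V-\Phi$ with $t<T$ at which $\Phi$ is strict.

(iii) $V$ is a \emph{solution} if it is both.
\end{definition}

The maximizer in the definition of $H$ is continuous in $(x,p)$. Hence, for $t<T$,
\begin{equation}\label{Fsup}
\cF\Phi(t,m)=\sup_\alpha\Big\{-\frac{d^+}{dr}\Big|_{r=t}\Phi(r,m_r)-\int L(x,\alpha(x),m)\,dm\Big\},
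\end{equation}
where $\alpha:\cX\to\R^d$ is smooth and $m_r$ solves \eqref{FP} with $m_t=m$.

\begin{proof}[Proof of Theorem \ref{thm.unique}]
\emph{Step 1: $V^-\le U$.} Let $\alpha$ be smooth on $[s,t]\times\cX$. Let $R_{r,r'}$ be the flow of \eqref{FP} and $\mathcal L(r,m)=\int L(x,\alpha(r,x),m)\,dm$. We claim that
\begin{equation}\label{subopt}
V^-(s,m)\le\int_s^t\mathcal L(r,R_{s,r}m)\,dr+V^-(t,R_{s,t}m).
\end{equation}
By the Stone--Weierstrass theorem, there are uniform approximations $g>V^-(t,\cdot)$ and $f>\mathcal L$ which are polynomials in time and in finitely many $\langle\phi,m\rangle$ with $\phi$ smooth. For $\eta>0$, the function
\[
\Phi(r,m)=g(R_{r,t}m)+\int_r^tf(r',R_{r,r'}m)\,dr'+\frac\eta{r-s}
\]
is smooth on $(s,t]\times\cP$, and $\cF\Phi\ge f-\mathcal L>0$. If $V^--\Phi$ were positive somewhere, it would have a positive maximum at a time $\bar r\in(s,t)$. Let $\chi\in C_c^\infty((s,t);[0,1])$ equal $1$ near $\bar r$. Then $\chi\Phi+(1-\chi)\sup V^-$ is a test function which contradicts the subsolution property. So $V^-\le\Phi$. Letting $\eta\to0$ and $r\to s$, and improving the approximations, we obtain \eqref{subopt}.

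By approximation and the continuity of $V^-$, \eqref{subopt} extends to drifts in $L^2_tC^1_x$. Take an $\eps$-optimal control from $(t_0,m)$ and regularize it by Lemma \ref{lem.smooth}. Applying \eqref{obstacle} and \eqref{subopt} along the new control, with \eqref{apriori} and $G_\Psi\le G$, gives $V^-(t_0,\cT m)\le U(t_0,m)+C\eps$. Now let $N\to\infty$.

\emph{Step 2: $U\le V^+$.} The data do not depend on time, so all earlier results hold for initial times in $[-1,T]$. By \eqref{dp.flow} and \eqref{lip}, $V^N(s,\bx)\le V^N(t,\bx)+C\sqrt{t-s}$ for $s<t$. Thus $V^N(\cdot,\bx)$ has one-sided limits, and $V^N$ is Borel. With $\zeta$ a smooth probability density supported in $[0,N^{-10}]$, set
\[
\widetilde V(t,m)=\int\zeta(r)\,\widehat V(t-r,m)\,dr .
\]
This is the integral of a smooth function of $(t,\bx)$ against $m^{\otimes N}$, so it is a test function. It inherits (b) and (c) of Proposition \ref{prop.upper}. By Proposition \ref{prop.upper}(a), \eqref{twosided} and \eqref{time}, we have $\|\widetilde V-U\|_\infty\le C\eps$. With $\Lambda$ as in \eqref{net} and $\theta=C_1\eps$, define
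\[
\Phi(t,m)=(1-\theta)\widetilde V(t,m)+\theta\langle\Lambda,m\rangle-C_2\theta(1+T-t).
\]
We choose $C_1\ge1$ large, then $C_2$ large, and take $N$ so large that $\theta<1$. By (b) and \eqref{net},
\[
\Phi(t,m)-\Phi(t,m^\pi)\le\Psi[\pi,m]+(C\eps-c_0\theta)|\pi| ,
\]
so $\Phi$ is strict everywhere. By (c), \eqref{Fsup} and $D\Lambda=0$,
\[
\cF\Phi\le\sup_\alpha\int\big[-\theta L(x,\alpha,m)+C\eps(1+|\alpha|)\big]dm-C_2\theta\le(C-C_2)\theta<0 .
\]
Also $\Phi(T,\cdot)\le G_\Psi$. The minimum of $V^+-\Phi$ can therefore be attained only at $t=T$, where it is non-negative. Hence $V^+\ge\Phi\ge U-C\eps$, and we let $N\to\infty$.

\emph{Step 3: $U$ is a solution.} By concatenating controls, $U$ satisfies \eqref{obstacle} and \eqref{subopt}. It is continuous, so by \eqref{Fsup} it is a subsolution. For the other property we use the bump construction of Perron's method \cite[Section 4]{CIL}.

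Suppose that $U-\Phi$ has minimum $0$ at $(\bar t,\bar m)$ with $\bar t<T$, that $\Phi$ is strict there, and that $\cF\Phi(\bar t,\bar m)<0$. Let
\[
Q(t,m)=(t-\bar t)^2+\sum_{i\ge1}2^{-i}\langle\phi_i,m-\bar m\rangle^2,
\]
where the $\phi_i$ lie in the unit ball of $C^3(\cX)$ and separate measures. Then $Q$ is a test function and $|Q(t,m)-Q(t,m^\pi)|\le C|\pi|$. For small $\eta>0$, the function $\Phi-\eta Q$ satisfies \eqref{obstacle} and $\cF(\Phi-\eta Q)<0$ in an open neighborhood $\mathcal O\subset[0,T)\times\cP$ of $(\bar t,\bar m)$. For small $\eta'>0$, the function $\Phi'=\Phi-\eta Q+\eta'$ is smaller than $U$ outside $\mathcal O$.

Then $\max(U,\Phi')$ is a subsolution. Indeed, at each point \eqref{obstacle} follows from the same inequality for the larger of the two functions. If a test function $\psi$ touches $\max(U,\Phi')$ from above, it touches either $U$, or $\Phi'$ at a point of $\mathcal O$. In the second case $\cF\psi\le\cF\Phi'<0$ by \eqref{Fsup}. This subsolution exceeds $U$ at $(\bar t,\bar m)$, contradicting Step 1.
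\end{proof}

\section{The optimality of the rate}\label{sec.sharp}

\begin{proof}[Proof of Theorem \ref{thm.sharp}]
Let $\Gamma=\{x\in\T^d:x_1=0\}$, $g(x)=\operatorname{dist}(x,\Gamma)$ and $x_*=(\frac12,0,\dots,0)$. Define
\[
v(r)=\log\cosh\tfrac12-\log\cosh(r-\tfrac12),\qquad r\in\R,
\]
and let $u$ be the periodic function equal to $v(x_1)$ for $x_1\in[0,1]$. Then $0\le u\le\min(g/2,1/8)$, and $u$ has a convex kink along $\Gamma$. The data are
\begin{gather*}
L(x,a)=\tfrac14|a|^2+1_{x\neq\dagger},\qquad G(m)=\int_{\T^d}u\,dm,\\
\Psi(x\to\dagger)=1,\qquad\Psi(x\to\dagger,\,y\to\dagger)=g(x)+g(y)+|x-y| .
\end{gather*}
They satisfy (H1)--(H3). Since $v''=(v')^2-1$,
\begin{equation}\label{square}
v''+a_1v'+\tfrac14|a|^2+1=\big|\tfrac12a+v'e_1\big|^2\ge0 .
\end{equation}

\emph{Step 1: $U(0,\delta_{x_*})\le u(x_*)$.} Let one particle start at $x_*$ and use the drift $-2v'e_1$ until it hits $\Gamma$. By \eqref{square}, its expected running cost up to that time or time $1$, plus the expected terminal cost if it has not hit $\Gamma$, equals $u(x_*)$. After the hit, give it no drift and remove it at the next multiple of $1/M$, at the price $g$. This adds at most $CM^{-1/2}$. The law of the particle defines a mean field control of no larger cost. Indeed, Jensen's inequality applies to the drift, and a measure $\nu$ is removed at the price $\langle g,\nu\rangle$ by the image of $\nu/2$ under $x\mapsto(x\to\dagger,\,x\to\dagger)$. Let $M\to\infty$.

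\emph{Step 2: a cheap strategy makes many close matches.} Let $0<\ell<1/20$, and suppose that a strategy from $(0,(x_*,\dots,x_*))$ has expected cost
\begin{equation}\label{cheap}
\mathcal J\le u(x_*)+\ell/24 .
\end{equation}
Let $\xi^i_t=x_*+\int_0^t\alpha^i_r\,dr+\sqrt2\,W^i_t\in\R^d$, a path which continues after removal. Let $\tau^i$ be the removal time of particle $i$, or $1$ if it is never removed. Let $\sigma^i$ be the exit time of the first coordinate of $\xi^i$ from $(-\ell,1+\ell)$.

On $\R^d$ we have $u(x)\ge v(x_1)$, and $u(x)-v(x_1)\ge\ell\tanh\frac12\ge\ell/3$ when $x_1\in\{-\ell,1+\ell\}$. Apply It\^o's formula to $v$ up to time $\sigma^i\wedge\tau^i$, and the It\^o--Tanaka formula to $u$ from then until $\tau^i$. The local time term is non-negative, so \eqref{square} gives
\begin{equation}\label{slack}
\E\Big[\int_0^{\tau^i}\big(\tfrac14|\alpha^i_t|^2+1\big)dt+u(\xi^i_{\tau^i})\Big]\ge u(x_*)+\frac\ell3\,\PP(\sigma^i\le\tau^i).
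\end{equation}
Call a pair $\{i,j\}$ removed together at $x,y$ \emph{close} if $g(x)$, $g(y)$ and $|x-y|$ are at most $\ell$, and the removal occurs before $\sigma^i\wedge\sigma^j$. The price of a single removal exceeds $u$ by at least $7/8$. That of a pair exceeds $u(x)+u(y)$ by at least $\frac12(g(x)+g(y))+|x-y|$. Summing \eqref{slack} over $i$, we find
\[
\mathcal J\ge u(x_*)+\frac\ell{6N}\,\E\,\#\{\text{particles removed, but not in a close pair}\}.
\]
By \eqref{cheap}, the last expectation is at most $N/4$. All costs are non-negative and $\mathcal J\le1/4$, so the expected number of particles never removed is also at most $N/4$. Therefore
\begin{equation}\label{many}
\E\,\#\{\text{close pairs}\}\ge\frac N4,\qquad\frac14\,\E\sum_i\int_0^1|\alpha^i_t|^2dt\le\frac N4 .
\end{equation}

\emph{Step 3: uncontrolled particles rarely meet at the exit.} Let $A_{ij}$ be the event that, at some time $t\le1\wedge\sigma^i\wedge\sigma^j$, the numbers $g(\xi^i_t)$, $g(\xi^j_t)$ and the torus distance $|\xi^i_t-\xi^j_t|$ are all at most $\ell$. Write $\PP_0$ and $\E_0$ when all drifts vanish. We claim that
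\begin{equation}\label{meet}
\PP_0(A_{ij})\le C\ell^{d+1}.
\end{equation}
Kill a path when its first coordinate leaves $(-3\ell,1+3\ell)$. For $t\le2$, the density of the killed path, projected to $\T^d$, is at most $C\ell$ on $\{g\le2\ell\}$. Indeed, by the reflection principle the first coordinate contributes a factor at most $C\ell t^{-3/2}e^{-c/t}$, and the others at most $Ct^{-(d-1)/2}$.

By the strong Markov property, with probability at least $c$ both paths move by less than $\ell$ during a time $\ell^2$ after the first meeting in the sense of $A_{ij}$. Throughout that time they are not killed, lie in $\{g\le2\ell\}$, and are within $3\ell$ of each other. By independence, this situation has probability at most $(C\ell\cdot\ell)(C\ell\cdot\ell^d)$ at each fixed $t\le2$. Integrating in $t$ gives $c\ell^2\,\PP_0(A_{ij})\le C\ell^{d+3}$, which is \eqref{meet}.

\emph{Step 4: bounded energy cannot create enough meetings.} Let $\mathsf M$ be the largest number of disjoint pairs $\{i,j\}$ for which $A_{ij}$ occurs. It is a bounded function of the paths $\xi^i$, and is at least the number of close pairs. Under $\PP_0$, the events attached to disjoint pairs are independent. Summing over all families $\mathcal M$ of disjoint pairs,
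\[
\E_0\,e^{2\mathsf M}\le\sum_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}e^2\,\PP_0(A_{ij})\le\prod_{i<j}\big(1+e^2\,\PP_0(A_{ij})\big)\le\exp(CN^2\ell^{d+1}).
\]
The variational formula of Bou\'e and Dupuis \cite{BD} implies that $\E F\le\frac14\E\sum_i\int_0^1|\alpha^i_t|^2dt+\log\E_0e^F$ for every bounded measurable function $F$ of the paths. Taking $F=2\mathsf M$ and using \eqref{many}, we get
\[
\frac N2\le\frac N4+CN^2\ell^{d+1}.
\]
This is false for $\ell=c_1N^{-1/(d+1)}$ with $c_1$ small. For this $\ell$ no strategy satisfies \eqref{cheap}, and Step 1 completes the proof.
\end{proof}

\appendix

\section{Sampling and conditioning}

The first lemma is a form of Dudley's estimate \cite{Dudley}.

\begin{lemma}\label{lem.sample}
Let $\eta_1,\dots,\eta_R$ be independent random non-negative measures on $\cX$ of mass at most $k$, and let $\mathsf m\ge\max(1,\sum_r\E|\eta_r|)$. Then $\nu=\sum_r(\eta_r-\E\eta_r)$ satisfies $\E\|\nu\|\le C\mathsf m^{1-1/d_*}$.
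\end{lemma}

\begin{proof}
Approximating a test function by its averages over the cells of $\cQ_0,\dots,\cQ_J$ gives
\[
\|\nu\|\le C\sum_{j=0}^J2^{-j}\sum_{Q\in\cQ_j}|\nu(Q)|+C2^{-J}|\nu| .
\]
We have $\E\,\nu(Q)^2\le k\sum_r\E\,\eta_r(Q)$, so the inner sum has mean at most $C(2^{jd_*}\mathsf m)^{1/2}$ by the Cauchy--Schwarz inequality. Also $\E|\nu|\le2\mathsf m$. Choose $2^J$ comparable to $\mathsf m^{1/d_*}$ and use $d_*>2$.
\end{proof}

The second is the part of \cite{Yor} which we need.

\begin{lemma}\label{lem.condition}
Let $W$ be a multi-dimensional Brownian motion in a filtration on $[t_0,T]$, and let $S$ be a random variable taking finitely many values, each with positive probability. There are progressively measurable processes $b^s$ such that
\[
\E\int|b^S_t|^2dt\le2\Ent(S)
\]
and, for every square-integrable progressively measurable $\beta$,
\[
\E\Big[\int\beta_t\cdot dW_t\,\Big|\,S=s\Big]=\E\Big[\int\beta_t\cdot b^s_t\,dt\,\Big|\,S=s\Big],\qquad\E\int\beta_t\cdot b^S_t\,dt=0 .
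\]
\end{lemma}

\begin{proof}
Let $p_s=\PP(S=s)$ and $\E^s=\E[\,\cdot\,|\,S=s]$. The stochastic exponential of $\int\beta\cdot dW$ has mean at most $1$, and hence $\E^s$-mean at most $1/p_s$. By Jensen's inequality,
\[
\E^s\int\beta\cdot dW\le\frac12\,\E^s\int|\beta|^2dt+\log\frac1{p_s}.
\]
Applying this to real multiples of $\beta$ gives $|\E^s\int\beta\cdot dW|^2\le2\log(1/p_s)\,\E^s\int|\beta|^2dt$. The Riesz representation theorem yields $b^s$ satisfying the first identity, with $\E^s\int|b^s|^2dt\le2\log(1/p_s)$. Multiplying by $p_s$ and summing over $s$ gives the other two claims, since $\E\int\beta\cdot dW=0$.
\end{proof}

\end{document}
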